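\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\then}{\mathbin{;}}

\begin{document}

\title{Learning Controllers for Parity Games\\ over Rational Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a learning algorithm that synthesizes finite-state controllers for parity games over infinite graphs whose edges are defined by an arbitrary finite transducer. Neider and Topcu obtained such an algorithm for safety games. We extend their termination and minimality theorem to all parity conditions, with no restriction on the transducer or on the branching of the graph. The learner finds a smallest regular certificate whenever one exists. If that certificate has $n$ states and the alphabet has $k$ letters, the learner makes $2^{O(kn\log n)}$ conjectures, which is optimal up to the constant in the exponent. The main ingredient is a polynomial-time test of well-foundedness for asynchronous transducers that are closed under composition when the interleaving of input and output is recorded. Regular certificates are strictly more powerful than automatic ranking relations, and they exist in all pushdown games and all monotone games that the system wins.
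\end{abstract}

\section{Introduction}
We show how to learn controllers for $\omega$-regular specifications in two-player games over \emph{rational graphs}. The vertices of such a graph are words, and its edges are given by a finite transducer that may read and write at different speeds. Our starting point is the main theorem of Neider and Topcu~\cite[Theorem~2]{NT}: if a rational \emph{safety} game has a regular winning set, then a learner that sees only counterexamples, and computes its conjectures with a SAT solver, finds a smallest automaton for such a set.

A winning set says nothing about progress, so it cannot prove that every request is eventually served. The usual remedy is to conjecture a well-founded order as well, given by a synchronous automaton. On rational graphs, no teacher can check such a conjecture. Indeed, $R=\{(1u,0v)\mid u\neq v\}$ is an order of this kind, and for morphisms $g,h$ the rational relation $\{(1g(w),0h(w))\mid w\neq\varepsilon\}$ is contained in $R$ exactly if the instance $(g,h)$ of Post's correspondence problem has no solution.

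We avoid this obstacle by replacing pairs of words with \emph{moves}, which record how the transducer interleaves reading and writing. A certificate consists of a set of vertices and one set of moves for each priority. All checks of the teacher are then questions about regular languages. The difficulty passes to the learner, who must make sure that certain regular sets of moves admit no infinite chain. For arbitrary regular sets this is undecidable, since they can describe the steps of a Turing machine. We prove that it is decidable in polynomial time for sets closed under composition (Theorem~\ref{thm:wf}), and such sets are all that a certificate needs.

Our main result, Theorem~\ref{thm:main}, is a learner for all rational parity games. It terminates exactly when a regular certificate exists, and it returns a smallest one. As in the safety case, it uses four kinds of counterexamples and SAT instances of polynomial size. The theorem of Neider and Topcu is the case in which all priorities are $0$.

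We then examine how much this guarantee covers. It covers every automatic ranking argument on a synchronous arena, and every pushdown or monotone game won by the system (Theorem~\ref{thm:classes}). It also covers games that have no automatic ranking argument under any encoding (Proposition~\ref{prop:height}). Finally, no learner improves our bound on the number of conjectures by more than a constant factor in the exponent (Proposition~\ref{prop:lower}).

\subsubsection*{Related Work}
The learning loop, the four kinds of counterexamples, and the use of minimal conjectures are taken from~\cite{NT}, which builds on ICE learning~\cite{ICE}. Later learners for safety use decision trees~\cite{NM}, membership queries in length-preserving games~\cite{MHLNN}, or incomplete teachers for invariants~\cite{SPJ}. Beyond safety, the closest learners are those of Neider~\cite{Neider10}, for reachability games on automatic graphs, and of Lin and R\"ummer~\cite{LR}, who synthesize an invariant and a progress order for length-preserving reachability games. In the latter setting, well-foundedness of an order is just irreflexivity. For arenas given by logical formulas, $\omega$-regular objectives have been treated with templates~\cite{BCPR} and with acceleration~\cite{HD}.

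Proving liveness by over-approximating a transitive closure is the idea behind transition invariants~\cite{PR}. For \emph{synchronous} transitive relations, To and Libkin~\cite{TL} showed that infinite chains can be detected in polynomial time; see~\cite{BGLZ,EK} for later developments. Theorem~\ref{thm:wf} extends this to asynchronous transducers. We borrow the use of Ramsey's theorem from these works. Their witnesses are combs of words that grow at one end, whereas our words may grow in unboundedly many places at once. Recording and composing interleavings is Boja\'nczyk's origin semantics~\cite{Origin}.

\section{Rational Parity Games}
We first fix the games and their representation, and then define the objects to be learned.

\paragraph{Parity Games}
A game consists of disjoint sets $V_0,V_1$ with union $V$, edges $E\subseteq V\times V$, initial and safe vertices $I\subseteq F\subseteq V$, and priorities $\pi\colon V\to\{0,\dots,d\}$. At a vertex of $V_\sigma$, Player~$\sigma$ picks the next edge. A \emph{play} is a maximal path. Player~0, the system, wins a play if it stays in $F$ and either it ends in $V_1$, or it is infinite and the largest priority seen infinitely often is even. Player~0 \emph{wins the game} if she has a strategy that wins all plays from $I$. Safety games are the games with $d=0$.

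\paragraph{Transducers and Moves}
Let $\Sigma$ be a finite alphabet, $\bar\Sigma$ a disjoint copy, and $\Gamma=\Sigma\cup\bar\Sigma$. A \emph{move} is a word $x\in\Gamma^*$. Its unbarred letters spell its input $\inp(x)\in\Sigma^*$, and its barred letters spell its output $\out(x)\in\Sigma^*$. A \emph{transducer} is an NFA over $\Gamma$. The transducers of~\cite{NT} take this form when each transition $(a,b)$ is split into $a$ followed by $\bar b$. All DFAs are complete.

Every move has a unique factorization
\[ x=\bar v_0\,a_1\bar v_1\cdots a_m\bar v_m \]
with $a_i\in\Sigma$ and $v_i\in\Sigma^*$. We say that $x$ replaces $a_i$ by $v_i$. The \emph{gaps} of a word $u$ are the numbers $0,\dots,|u|$, and the \emph{gap map} of $x$ is $\gamma_x(g)=|v_0\cdots v_g|$. It maps gaps of the input monotonically to gaps of the output, and it maps the last gap to the last gap. A move is determined by its input, output, and gap map.

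Let $y=\bar w_0\,b_1\bar w_1\cdots b_\ell\bar w_\ell$ with $\inp(y)=\out(x)$. The \emph{composition} $x\then y$ is obtained from $x$ by substituting $\bar w_j$ for its $j$-th barred letter, for every $j$, and prepending $\bar w_0$. It has input $\inp(x)$, output $\out(y)$, and gap map $\gamma_y\circ\gamma_x$. In particular, composition is associative. For sets of moves, $K\then L$ consists of all defined compositions $x\then y$ with $x\in K$ and $y\in L$.

\begin{lemma}\label{lem:comp}
From NFAs for $K$ and $L$, an NFA for $K\then L$ can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Take the product of the two NFAs with a flag, which is initially set. On $a\in\Sigma$, the first NFA reads $a$ and the flag is cleared. On an $\varepsilon$-transition, the first NFA reads some $\bar b$, the second reads $b$, and the flag is set. On $\bar c$, which is allowed only while the flag is set, the second NFA reads $\bar c$. Accept if both NFAs accept. The flag forces $\bar w_0$ to be read at the start and $\bar w_j$ directly after the $j$-th $\varepsilon$-transition, as in the definition of $x\then y$.
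\end{IEEEproof}

A \emph{chain from $u$} in $K$ is an infinite sequence $x_0,x_1,\dots$ of moves of $K$ with $\inp(x_0)=u$ and $\out(x_i)=\inp(x_{i+1})$ for all $i$. We call $K$ \emph{well-founded} if it has no chain.

For $u=a_1\cdots a_r$, $w=b_1\cdots b_s$, and $0\le m\le\min(r,s)$, put
\[ [u,w]_m=a_1\bar b_1\cdots a_m\bar b_m\;\bar b_{m+1}\cdots\bar b_s\;a_{m+1}\cdots a_r . \]
This move is \emph{synchronous} if $m=\min(r,s)$. A relation is \emph{automatic} if the synchronous moves of its pairs form a regular language.

\paragraph{Rational Parity Games}
We represent all parts of a game by automata.

\begin{definition}
A \emph{rational parity game} is given by NFAs for $V_0$, $V_1$, $I$, $F$, and the sets $\pi^{-1}(p)$, and by a transducer with language $M$ such that $E=\{(\inp(x),\out(x))\mid x\in M\}$. We write $M(u)=\{x\in M\mid\inp(x)=u\}$.
\end{definition}

Any $\omega$-regular condition over a finite regular partition of $V$ reduces to this case: append to each vertex the state of a deterministic parity automaton for the condition.

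\begin{definition}[Certificate]\label{def:cert}
A tuple $(W,K_0,\dots,K_d)$ with $W\subseteq\Sigma^*$ and $K_p\subseteq\Gamma^*$ is \emph{admissible} if
\begin{itemize}
\item $K_p\then K_q\subseteq K_{\max(p,q)}$ for all $p,q$, and
\item $K_p$ is well-founded for every odd $p$.
\end{itemize}
Put $G_p=\{x\in K_p\mid\out(x)\in W\}$. An admissible tuple is a \emph{certificate} if
\begin{enumerate}
\item $I\subseteq W$,
\item $W\subseteq F$,
\item $M(u)\cap G_{\pi(u)}\neq\emptyset$ for all $u\in W\cap V_0$, and
\item $M(u)\subseteq G_{\pi(u)}$ for all $u\in W\cap V_1$.
\end{enumerate}
A \emph{regular} tuple is one given by $d+2$ DFAs. Its \emph{size} is their total number of states.
\end{definition}

Intuitively, $K_p$ over-approximates the segments of plays whose largest priority is $p$. A certificate is \emph{relational} if there are relations $R_p$ such that
\[ K_p=\{x\mid(\inp(x),\out(x))\in R_p\}. \]
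We then write it as $(W,R_0,\dots,R_d)$. Its first admissibility condition reads $R_pR_q\subseteq R_{\max(p,q)}$, with relations composed from left to right.

\begin{lemma}\label{lem:cert}
Player~0 wins if and only if a certificate exists, and in that case a relational one exists. From a regular certificate one can compute a transducer such that Player~0 wins by always choosing one of its moves.
\end{lemma}
\begin{IEEEproof}
Given a certificate, let Player~0 choose any move of $M(u)\cap G_{\pi(u)}$ at $u\in W\cap V_0$. For a regular certificate, these moves form an effectively regular language. A resulting play $u_0u_1\cdots$ from $I$ stays in $W\subseteq F$ and does not end in $V_0$. Each of its steps is realized by a move $x_i\in K_{\pi(u_i)}$. Suppose that the play is infinite and that the largest priority $p$ seen infinitely often is odd. Cut a suffix of $x_0,x_1,\dots$ into finite blocks, each with largest priority $p$. Composing each block gives a chain in $K_p$, a contradiction.

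Conversely, suppose that Player~0 wins. Replace the outgoing edges of each unsafe vertex and each dead end by a self-loop. Give such a vertex priority $1$ if it is unsafe or in $V_0$, and priority $0$ otherwise. This yields an ordinary parity game with the same winning vertices. By positional determinacy, which holds on arbitrary arenas with finitely many priorities~\cite{EJ,GTW}, a single positional strategy $f$ wins from all of $I$.

Let $W$ consist of the vertices reachable from $I$ when Player~0 follows $f$. It contains no unsafe vertex and no dead end of Player~0. Put $(u_0,u_\ell)$ into $R_p$ whenever $u_0\in W$ and $u_0\cdots u_\ell$, with $\ell\ge1$, is a path of the original game that follows $f$ and has $\max_{i<\ell}\pi(u_i)=p$. Paths of length one give Conditions~3 and~4, and concatenation gives $R_pR_q\subseteq R_{\max(p,q)}$. An infinite $R_p$-sequence with $p$ odd would yield a losing play from $I$ that follows $f$.
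\end{IEEEproof}

Thus regularity is the only restriction that we impose, just as in~\cite{NT}. Some restriction is unavoidable: safety games already express that a Turing machine does not halt, so the games won by Player~0 are not recursively enumerable.

\begin{example}\label{ex:line}
The word $a^{n_0}\#a^{n_1}\cdots\#a^{n_m}$ describes a production line with $n_i$ jobs at station $i$. In one step, the environment removes a job from a station $i<m$ and adds any number of jobs to station $i+1$. With $D=\{a\bar a,\#\bar\#\}$, the moves are
\[ M=D^*\,a\,\#\bar\#\,\bar a^*\,D^* . \]
Let $V_0=\emptyset$ and $V_1=I=F=\{a,\#\}^*$, and let all priorities be $1$. So Player~0 wins if every play is finite. Take $W=V$, $K_0=\emptyset$, and
\[ K_1=D^*\,a\,(a+a\bar a+\#\bar\#\bar a^*)^*\supseteq M . \]
A move of $K_1$ replaces each $a$ by $a$ or $\varepsilon$, replaces each $\#$ by a word of $\#a^*$, and its leftmost change is a deletion. Replacements of this form are closed under composition. If the leftmost changes of $x,y\in K_1$ are at positions $i$ and $j$, then the leftmost change of $x\then y$ deletes position $\min(i,j)$. Hence $K_1\then K_1\subseteq K_1$. Every move of $K_1$ preserves $m$ and decreases $(n_0,\dots,n_m)$ lexicographically. So $(W,K_0,K_1)$ is a regular certificate.
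\end{example}

\section{The Learning Framework}
The learner is told $\Sigma$ and $d$, and nothing else about the game. Admissibility does not depend on the game, so we make the learner responsible for it: a \emph{conjecture} is an admissible regular tuple. The teacher is responsible for Conditions~1--4.

\begin{definition}[Teacher]\label{def:teacher}
A \emph{teacher} answers ``yes'' if the conjecture is a certificate. Otherwise it returns any one of the following:
\begin{enumerate}
\item a \emph{positive} word $u\in I\setminus W$;
\item a \emph{negative} word $u\in W\setminus F$;
\item an \emph{existential implication} $(u,\pi(u),\mathcal A)$, where $u$ violates Condition~3;
\item a \emph{universal implication} $(u,\pi(u),\mathcal A)$, where $u$ violates Condition~4.
\end{enumerate}
In both implications, $\mathcal A$ is an NFA for $M(u)$.
\end{definition}

For instance, in Example~\ref{ex:line} the conjecture $(V,\emptyset,\emptyset)$ may be answered by the universal implication $(a\#,1,\mathcal A)$ with $L(\mathcal A)=a\#\bar\#\bar a^*$.

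\section{A Generic Teacher}\label{sec:teacher}
A teacher can be computed from any rational parity game. A DFA for $G_p$ is obtained by running the DFA for $K_p$ on all letters and the DFA for $W$ on the barred letters.

\paragraph*{Checks 1 and 2 (initial and safe vertices)}
The teacher tests $I\setminus W$ and $W\setminus F$ for emptiness.

\paragraph*{Check 3 (moves of Player~0)}
The vertices of priority $p$ that violate Condition~3 form the set
\[ \bigl(W\cap V_0\cap\pi^{-1}(p)\bigr)\setminus\inp(M\cap G_p). \]

\paragraph*{Check 4 (moves of Player~1)}
The vertices of priority $p$ that violate Condition~4 form the set
\[ W\cap V_1\cap\pi^{-1}(p)\cap\inp(M\setminus G_p). \]

Since $\inp$ is a morphism, all these sets are effectively regular, and so is $M(u)=M\cap\inp^{-1}(u)$.

\section{A Learner for Rational Parity Games}
The learner keeps the counterexamples received so far in a \emph{sample} $\mathcal S$. A tuple is \emph{consistent} with $\mathcal S$ if
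\begin{itemize}
\item $W$ contains all positive words and no negative word,
\item $L(\mathcal A)\cap G_p\neq\emptyset$ for each existential implication $(u,p,\mathcal A)$ with $u\in W$, and
\item $L(\mathcal A)\subseteq G_p$ for each universal implication $(u,p,\mathcal A)$ with $u\in W$.
\end{itemize}
Starting with $\mathcal S=\emptyset$, the learner repeats two steps.
\begin{enumerate}
\item For $m=d+2,d+3,\dots$, search for a conjecture of size $m$ that is consistent with $\mathcal S$, and stop at the first success.
\item Submit this conjecture. Return it if the answer is ``yes'', and otherwise add the counterexample to $\mathcal S$.
\end{enumerate}
To carry out Step~1, the learner must recognize admissible tuples. We now show how.

\subsection{Deciding Well-Foundedness}

\begin{theorem}\label{thm:wf}
Given an NFA for a set $K\subseteq\Gamma^*$ with $K\then K\subseteq K$, one can compute in polynomial time an NFA for the set of words from which $K$ has a chain. In particular, well-foundedness of $K$ is decidable in polynomial time.
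\end{theorem}

The idea is to follow each gap through a chain. At every step, the automaton passes that gap in some state. Closure under composition lets us skip steps, and we can skip so many that the state at each gap is constant from its second step on. Two states per gap then describe all that neighboring letters need to know about each other.

\begin{IEEEproof}
We may assume that every move of $K$ begins with an unbarred letter, so that its gap map fixes $0$. To achieve this, add a new letter $\$$ and replace $K$ by $\$\bar\$K$. Since $(\$\bar\$x)\then(\$\bar\$y)=\$\bar\$(x\then y)$, closure is preserved, and chains from $u$ correspond to chains from $\$u$. Let $\mathcal K$ be an NFA for $K$ without $\varepsilon$-transitions, with states $Q$, initial state $q_0$, and final states $Q_f$.

\emph{The construction.}
For $c=(c_1,c_2)\in Q^2$, put $\hat c=(c_2,c_2)$. We view a set $X\subseteq Q^2\times\Sigma\times Q^2$ as a transition relation on $Q^2$. Let $\Phi(X)$ consist of all triples $(c,a,e)$ for which there is a word $v\in\Sigma^*$ such that
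\begin{itemize}
\item $\mathcal K$ has a path from $c_1$ to $e_1$ labeled $a\bar v$, and
\item $X$ has a path from $\hat c$ to $\hat e$ labeled $v$.
\end{itemize}
For $v=\varepsilon$, the second condition means $\hat c=\hat e$. The operator $\Phi$ is monotone, and it is computable in polynomial time by reachability in the product of $\mathcal K$ and $X$. Its greatest fixed point $Y$ is reached after at most $|Q|^4|\Sigma|$ iterations. Let $\mathcal N$ be the NFA with transitions $Y$, initial state $(q_0,q_0)$, and final states $Q_f^2$. We claim that $\mathcal N$ accepts $u$ if and only if $K$ has a chain from $u$.

\emph{From accepted words to chains.}
Let $c^0,\dots,c^m$ be an accepting run of $\mathcal N$ on $u=a_1\cdots a_m$. As $Y=\Phi(Y)$, each transition $(c^{g-1},a_g,c^g)$ has a witness $v_g$. Put $x=a_1\bar v_1\cdots a_m\bar v_m$. The paths in $\mathcal K$ concatenate to an accepting run, so $x\in K$. The paths in $Y$ concatenate to a path labeled $\out(x)$ from $\widehat{c^0}=(q_0,q_0)$ to $\widehat{c^m}\in Q_f^2$. Thus $\mathcal N$ accepts $\out(x)$. Repeating the argument produces a chain from $u$.

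\emph{From chains to accepted words.}
Let $x_0,x_1,\dots$ be a chain and let $u_i=\inp(x_i)$. For $i<j$, the move $x_{i,j}=x_i\then\cdots\then x_{j-1}$ lies in $K$. Denote its gap map by $\gamma_{i,j}$. These maps preserve first and last gaps, and
\begin{equation}\label{eq:cocycle}
\gamma_{j,l}\circ\gamma_{i,j}=\gamma_{i,l}\qquad(i<j<l).
\end{equation}
Fix an accepting run of $\mathcal K$ on each $x_{i,j}$. Writing $x_{i,j}=a_1\bar v_1\cdots a_m\bar v_m$, let $s_{i,j}(g)$ be the state of this run after $a_1\bar v_1\cdots a_g\bar v_g$. Then $s_{i,j}(0)=q_0$ and $s_{i,j}(|u_i|)\in Q_f$.

We choose indices $0=i_0<i_1<\cdots$ and infinite sets $\mathbb N=N_0\supseteq N_1\supseteq\cdots$. Given $N_t$, let $i_t=\min N_t$. Color each pair $j<l$ from $N_t\setminus\{i_t\}$ by the function
\[ \{0,\dots,|u_{i_t}|\}\to Q,\qquad g\mapsto s_{j,l}(\gamma_{i_t,j}(g)). \]
There are finitely many such functions. By Ramsey's theorem, there is an infinite set $N_{t+1}\subseteq N_t\setminus\{i_t\}$ all of whose pairs have the same color, say $r_t$.

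Keep only the words, moves, and runs whose indices are among the $i_t$, and rename $i_t$ to $t$. Then $u_0$ is unchanged, \eqref{eq:cocycle} still holds, and
\begin{equation}\label{eq:stable}
s_{j,l}(\gamma_{t,j}(g))=r_t(g)\qquad(t<j<l)
\end{equation}
for every gap $g$ of $u_t$. Label this gap by
\[ \lambda_t(g)=\bigl(s_{t,t+1}(g),\,r_t(g)\bigr). \]
Let $g'=\gamma_{t,t+1}(g)$. Equation~\eqref{eq:stable} gives $s_{t+1,t+2}(g')=r_t(g)$. Together with~\eqref{eq:cocycle}, it also gives
\begin{align*}
r_{t+1}(g')&=s_{t+2,t+3}(\gamma_{t+1,t+2}(g'))\\
&=s_{t+2,t+3}(\gamma_{t,t+2}(g))=r_t(g).
\end{align*}
Therefore
\begin{equation}\label{eq:hat}
\lambda_{t+1}(\gamma_{t,t+1}(g))=\widehat{\lambda_t(g)}.
\end{equation}

Let $X$ be the set of all triples $(\lambda_t(g-1),a,\lambda_t(g))$, where $t\ge0$, $1\le g\le|u_t|$, and $a$ is the $g$-th letter of $u_t$. Consider such a triple, and let $v$ be the word by which $x_{t,t+1}$ replaces this letter. The fixed run on $x_{t,t+1}$ reads $a\bar v$ from $s_{t,t+1}(g-1)$ to $s_{t,t+1}(g)$. Moreover, $v$ is the factor of $u_{t+1}$ between the gaps $\gamma_{t,t+1}(g-1)$ and $\gamma_{t,t+1}(g)$. By~\eqref{eq:hat}, it labels a path of $X$ from $\widehat{\lambda_t(g-1)}$ to $\widehat{\lambda_t(g)}$. Hence $X\subseteq\Phi(X)$, which implies $X\subseteq Y$.

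Since gap maps preserve first and last gaps, \eqref{eq:stable} yields $\lambda_0(0)=(q_0,q_0)$ and $\lambda_0(|u_0|)\in Q_f^2$. So $\lambda_0(0),\dots,\lambda_0(|u_0|)$ is an accepting run of $\mathcal N$ on $u_0$.
\end{IEEEproof}

\subsection{Correctness of the Learner}
Theorem~\ref{thm:wf} turns Step~1 into a sequence of SAT problems.

\begin{lemma}\label{lem:sat}
Given $\mathcal S$ and $m\ge d+2$, one can compute a propositional formula in time polynomial in $m$, $|\Sigma|$, and the length of $\mathcal S$ that is satisfiable exactly if some conjecture of size $m$ is consistent with $\mathcal S$. Such a conjecture can be read off any satisfying assignment.
\end{lemma}
\begin{IEEEproof}
By the Cook--Levin construction, it suffices to check a given tuple of DFAs in polynomial time. First check the inclusions $K_p\then K_q\subseteq K_{\max(p,q)}$. By Lemma~\ref{lem:comp}, each is an inclusion of an NFA language in a DFA language. If they all hold, then every $K_p$ is closed under composition, and Theorem~\ref{thm:wf} decides its well-foundedness. Since $W$ and the $G_p$ have DFAs of polynomial size, consistency reduces to membership tests and emptiness tests for product automata.
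\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every rational parity game over an alphabet with $k$ letters, and every teacher for it, the learner terminates if and only if the game has a regular certificate. In that case, let $n$ be the least size of one. The learner returns a certificate of size $n$, and hence a winning finite-state controller, after at most
\[ n\,4^n\,n^{2kn}=2^{O(kn\log n)} \]
conjectures. Each conjecture is obtained from at most $n$ SAT instances of size polynomial in $n$, $k$, and the length of the sample.
\end{theorem}
\begin{IEEEproof}
The learner stops only on the answer ``yes'', so any output is a regular certificate. Lemma~\ref{lem:cert} turns it into a controller.

Now let a smallest regular certificate have size $n$. Every counterexample is an instance of one of Conditions~1--4, so this certificate is consistent with every sample that arises. By Lemma~\ref{lem:sat}, Step~1 therefore always succeeds with some $m\le n$. A rejected conjecture is inconsistent with the counterexample that it provokes, whereas all later conjectures are consistent with it. So no tuple of languages is conjectured twice.

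To count the tuples of size $m$, number their states consecutively, one DFA after another, with each initial state first. There are at most $2^m$ ways to divide the states among the DFAs, $2^m$ choices of final states, and $m^{2km}$ transition tables. Summing over $m\le n$ gives the bound. The last conjecture is a certificate of size at most $n$, and hence of size $n$.
\end{IEEEproof}

For $d=0$, one may fix $K_0=\Gamma^*$, which costs one state. Then only the outputs of moves matter, Conditions~1--4 define the winning sets of~\cite{NT}, and Theorem~\ref{thm:main} gives~\cite[Theorem~2]{NT}.

\section{Scope of the Learner}
We now ask which games have regular certificates, and whether fewer conjectures could suffice.

\subsection{Classes of Games}
A game is \emph{synchronous} if all moves in $M$ are synchronous. It is \emph{tree-definable} if $E$ is definable in monadic second-order logic (MSO) in the tree $\Sigma^*$ with the successor functions $w\mapsto wa$. This includes pushdown games and prefix-recognizable games, with rewriting at the right end of the word. Such edge relations are automatic, so they have a synchronous presentation.

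A game is \emph{monotone} if $V$ carries a well-quasi-order $\preceq$ whose upward closed sets are regular and for which $u\preceq u'$ and $u\in F$ imply the following:
\begin{itemize}
\item $u'\in F$, and $u,u'$ have the same owner and priority;
\item if $u\in V_0$, then for every edge $(u,v)$ there is an edge $(u',v')$ with $v\preceq v'$;
\item if $u\in V_1$, then for every edge $(u',v')$ there is an edge $(u,v)$ with $v\preceq v'$.
\end{itemize}
Multi-dimensional energy parity games with unary counters are monotone by Dickson's lemma, if underflow leads to an unsafe least vertex. By Higman's lemma, so are games on channel systems in which both players send, while only Player~0 receives and may drop messages when doing so. See~\cite{ABO,AMSS} for games of this kind.

\begin{theorem}\label{thm:classes}
A rational parity game has a regular certificate in each of the following cases.
\begin{enumerate}
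\item[(a)] It is synchronous and has a relational certificate in which $W$ is regular and all $R_p$ are automatic.
\item[(b)] It is synchronous and tree-definable, and Player~0 wins.
\item[(c)] It is monotone and Player~0 wins. Here the transducer is arbitrary.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part~(a) covers ranking arguments in the style of~\cite{LR}, without length preservation and for any number of priorities. The games in~(b) are known to be solvable by dedicated algorithms~\cite{Wal,DR}. What the theorem adds is that a single learner succeeds on all three classes without being told the game, the class, or the order $\preceq$.

Regular certificates go strictly beyond automatic relations.

\begin{proposition}\label{prop:height}
The game of Example~\ref{ex:line} has a regular certificate. Under no injective encoding of its vertices by words does it have a relational certificate with $R_1$ automatic.
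\end{proposition}
\begin{IEEEproof}
The example gives the regular certificate. In a relational certificate we have $W=V$, so $R_1$ is a well-founded strict partial order that contains $E$. Every automatic well-founded partial order has ordinal height below $\omega^\omega$~\cite[Theorem~1.1]{KM}. It thus suffices to show that the ranks in $E$ are unbounded below $\omega^\omega$.

For $m\ge1$, give $a^{n_0}\#\cdots\#a^{n_m}$ the value
\[ \alpha=\omega^{m-1}n_0+\dots+\omega^0n_{m-1}. \]
We show by induction on $\alpha$ that its rank is at least $\alpha$. For $\alpha>0$, take the largest $i<m$ with $n_i>0$ and remove a job from station $i$. If $i=m-1$, this gives a successor whose value is the predecessor of $\alpha$. Otherwise, adding $0,1,2,\dots$ jobs to station $i+1$ gives successors whose values are below $\alpha$ and have supremum $\alpha$. This completes the induction. In particular, $a\#^m$ has rank at least $\omega^{m-1}$.
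\end{IEEEproof}

\subsection{Number of Conjectures}
The exponent in Theorem~\ref{thm:main} has the right order, even for safety games and for learners that may use arbitrarily large conjectures. The proof is an adversary argument in the style of Angluin~\cite{Angluin}. Exponential lower bounds for inferring propositional invariants appear in~\cite{FISS}.

\begin{proposition}\label{prop:lower}
Let $k,m\ge2$. For every deterministic learner, there are a rational safety game over $k$ letters with a certificate of size $2m+2$, and a teacher for it, such that at least $m^{(k-1)m}$ conjectures are needed to obtain the answer ``yes''.
\end{proposition}
\begin{IEEEproof}
Fix $a\in\Sigma$. Let $B=\Sigma\setminus\{a\}$ and $J=\{0,\dots,m-1\}$. For each of the $N=m^{(k-1)m}$ maps $t\colon J\times B\to J$, let $w_t$ be the concatenation, in a fixed order, of the words $a^i\,b\,a^{t(i,b)}\,b$ for $(i,b)\in J\times B$.

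Define a DFA with a rejecting sink and states $p_i,q_i$ for $i\in J$, where $p_0$ is initial and is the only final state. On $a$, it goes from $p_i$ to $p_{i+1}$ and from $q_{i+1}$ to $q_i$, for $i<m-1$. On $b\in B$, it goes from $p_i$ to $q_{t(i,b)}$ and from $q_0$ to $p_0$. All other transitions lead to the sink. Its language $L_t$ contains $\varepsilon$, and it contains $w_s$ exactly if $s=t$.

Game $t$ has $V_0=I=\{\varepsilon\}$, $V_1=\Sigma^+$, and $F=L_t$. Its moves are the words $\bar w_s$ for all $s$. So $(L_t,\Gamma^*)$ is a certificate of size $2m+2$.

The teacher answers as follows. If $\varepsilon\notin W$, it returns the positive word $\varepsilon$. Otherwise, if $W$ contains no $w_s$, it returns the existential implication for $\varepsilon$. Otherwise it returns some $w_s\in W$ as a negative word. The first two answers are valid in all $N$ games, and the third is valid in all but game $s$. Hence the first $N-1$ answers are all valid in at least one of the games.
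\end{IEEEproof}

\section{Conclusion}
Learning from counterexamples extends from safety to all parity conditions on rational graphs, with the same guarantees of termination and minimality. The extension rests on composing moves instead of pairs of words, which keeps the teacher's checks regular and makes well-foundedness decidable. The method is necessarily a semi-algorithm. For $d>0$ our certificates refer to the given transducer, and we do not claim that their existence is independent of it in general. We have not evaluated the learner experimentally.

\appendices
\section{Automatic Certificates}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:classes}(a)]
A composition of synchronous moves need not be synchronous, so we use all moves of the form $[u,w]_m$. The gap map of $[u,w]_m$ fixes each $g<m$ and sends all other gaps to $|w|$. Therefore
\[ [u,w]_m\then[w,z]_{m'}=[u,z]_{\min(m,m')}. \]
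Let $R_{-1}$ be the identity on $\Sigma^*$. The inclusions $R_qR_r\subseteq R_{\max(q,r)}$ then hold for all $q,r\in\{-1,\dots,d\}$. For $p\ge0$, let $K_p$ consist of the moves $[u,w]_m$ for which there are $v,q,r$ with
\[ |v|=m,\qquad\max(q,r)=p,\qquad u\mathrel{R_q}v\mathrel{R_r}w . \]

Every such move has $(u,w)\in R_p$, so $K_p$ is well-founded for odd $p$. Conversely, the synchronous move of a pair $(u,w)\in R_p$ lies in $K_p$: take for $v$ the shorter of $u$ and $w$. As the game is synchronous, Conditions~1--4 carry over to $(W,K_0,\dots,K_d)$.

For closure, let $[u,w]_m\in K_p$ have witnesses $v,q,r$, and let $[w,z]_{m'}\in K_{p'}$ have witnesses $v',q',r'$. If $m\le m'$, then $v,q,\max(r,p')$ witness that the composition is in $K_{\max(p,p')}$. If $m>m'$, then $v',\max(p,q'),r'$ do.

Finally, $K_p$ is regular. An NFA guesses $q$ and $r$. While reading $a_1\bar b_1\cdots a_m\bar b_m$, it guesses $v$ letter by letter and simulates the synchronous automata for $R_q$ on $(u,v)$ and for $R_r$ on $(v,w)$. After guessing that $v$ has ended, it passes the remaining barred letters to the second automaton, and then the remaining unbarred letters to the first.
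\end{IEEEproof}

\section{Tree-Definable Games}
We use two known facts about MSO in the tree $\Sigma^*$. First, the definable sets are exactly the regular languages, and definable binary relations are automatic (see~\cite{LS}). Second, in every definable parity game, Player~0 has a definable positional strategy that wins from her entire winning region~\cite[Theorems~1.3 and~2.32]{DR}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:classes}(b)]
The ordinary parity game built in the proof of Lemma~\ref{lem:cert} is definable. So the strategy $f$ in that proof can be chosen definable. Reachability along a definable relation is expressible in MSO. Hence the set $W$ and the relations $R_p$ constructed there are definable. Thus $W$ is regular and the $R_p$ are automatic, and part~(a) applies.
\end{IEEEproof}

\section{Monotone Games}
The proof turns a certificate into ordinal signatures, as in~\cite{EJ}, and uses the well-quasi-order to reduce these to finitely many values.

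\begin{IEEEproof}[Proof of Theorem~\ref{thm:classes}(c)]
Take the relational certificate $(W,R_0,\dots,R_d)$ of Lemma~\ref{lem:cert}. For odd $q$ and $u\in W$, define the ordinal
\[ \mu_q(u)=\sup\{\mu_q(v)+1\mid(u,v)\in R_q\}. \]
Let $\mu(u)$ list these ordinals by decreasing $q$. Such tuples are well-ordered lexicographically. Let $\alpha|_p$ be the prefix of a tuple $\alpha$ formed by the components with $q\ge p$. Write $\alpha\rhd_p\beta$ if $\alpha|_p\ge\beta|_p$, with strict inequality when $p$ is odd. Taking prefixes is monotone, so
\begin{equation}\label{eq:rhd}
\alpha\rhd_p\beta\rhd_{p'}\delta\quad\text{implies}\quad\alpha\rhd_{\max(p,p')}\delta .
\end{equation}

Let $(u,v)\in R_p$. For odd $q\ge p$, the inclusion $R_pR_q\subseteq R_q$ gives $\mu_q(u)\ge\mu_q(v)$. If $q=p$, the inequality is strict by the definition of $\mu_p$. Hence $\mu(u)\rhd_p\mu(v)$.

Let $W'$ be the upward closure of $W$. For $u'\in W'$, put
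\[ \nu(u')=\min\{\mu(u)\mid u\in W,\ u\preceq u'\}. \]
Then $u'\preceq u''$ implies $\nu(u')\ge\nu(u'')$. The range of $\nu$ is finite. Otherwise there would be vertices $u_0,u_1,\dots$ with strictly increasing values, and the well-quasi-order would give $i<j$ with $u_i\preceq u_j$, a contradiction. Each set $\{\nu=\alpha\}$ is regular, being the difference of the upward closed sets $\{\nu\le\alpha\}$ and $\{\nu<\alpha\}$.

Let $K_p$ consist of all moves $x$ with $\inp(x),\out(x)\in W'$ and $\nu(\inp(x))\rhd_p\nu(\out(x))$. This is a finite union of sets $\inp^{-1}(A)\cap\out^{-1}(B)$ with $A,B$ regular, so it is regular. For odd $p$ it is well-founded, as each move strictly decreases $\nu$. Together with~\eqref{eq:rhd}, this shows that $(W',K_0,\dots,K_d)$ is admissible. Monotonicity gives $I\subseteq W'\subseteq F$.

For Conditions~3 and~4, let $u'\in W'$. Pick $u\in W$ with $u\preceq u'$ and $\mu(u)=\nu(u')$. The two vertices have the same owner and the same priority $p$. If the owner is Player~0, take an edge $(u,v)\in R_p$ with $v\in W$, and match it by an edge $(u',v')$ with $v\preceq v'$. If the owner is Player~1, take any edge $(u',v')$ and match it by an edge $(u,v)$ with $v\preceq v'$. Again $(u,v)\in R_p$ and $v\in W$. In both cases $v'\in W'$ and
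\[ \nu(u')=\mu(u)\rhd_p\mu(v)\ge\nu(v'). \]
So every move from $u'$ to $v'$ lies in $K_p$ and has its output in $W'$, as required.
\end{IEEEproof}

\end{document}
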